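# The Cost of a Hidden Environment in the Replacement of Continuously Degrading Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much an optimal replacement policy can be improved by observing the environment that drives degradation. The setting is the fixed-cost model of Flory, Kharoufeh and Abdul-Malak. A periodically inspected component degrades at distinct rates selected by an $\ell$-state Markov chain, replacements are instantaneous, and each new component starts in a fresh stationary environment. Let $c_r$ be the ratio of the reactive to the preventive replacement cost. We determine the worst case, over all other parameters, of the ratio between the optimal average costs with a hidden and with an observed environment. It is bounded by an absolute constant for two states, has order $c_r^{1/3}$ for three states and $c_r^{1/2}$ for four, and equals $c_r$ for five or more. The upper bounds hold for every irreducible generator. The matching examples are reversible.

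## 1 Introduction

The operator of a wind turbine can often measure the wear of a component more reliably than the conditions that cause it. Each measurement nevertheless carries information about those conditions, because a harsh environment produces a large increment of wear. Once this information is used optimally, the remaining way to improve the replacement decision is to monitor the environment itself. We study how large the resulting saving can be.

Ulukus et al. [7] studied a component whose degradation rate is set by a finite continuous-time Markov chain (CTMC). They assumed that inspections reveal both the degradation level and the environment state, and showed that state-dependent thresholds minimize discounted cost. Flory et al. [3] assumed that only degradation is revealed. They formulated an average-cost partially observable Markov decision process (POMDP), examined its threshold structure, and compared its policies numerically with age replacement and reactive replacement. They did not compare them with policies that observe the environment.

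The value of information has been studied in other maintenance models. White [8] bounded the optimal cost of a partially observed replacement problem, and Makis and Jiang [6] treated such a problem as one of optimal stopping. Wu and Ryan [9] evaluated condition monitoring in a proportional hazards model. Andriotis et al. [1] showed that information has nonnegative value under optimal POMDP policies. In a general POMDP, a large loss is easily produced by choosing an uninformative sensor. That choice is unavailable in the model of [3], where measurements are exact and each state has its own degradation rate. To our knowledge, the worst-case loss in this model has not been determined for any $\ell\ge2$.

Let $\Gamma_\ell(c_r)$ be the supremum of the hidden-to-observed cost ratio in the fixed-cost model of [3]. We prove that

$$
\Gamma_2(c_r)=\Theta(1),\qquad \Gamma_3(c_r)=\Theta(c_r^{1/3}),\qquad \Gamma_4(c_r)=\Theta(c_r^{1/2}),\qquad \Gamma_\ell(c_r)=c_r\quad(\ell\ge5). \tag{1}
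$$

The implied constants are absolute, although the upper-bound proof does not give their numerical values. Running every component to failure already guarantees the factor $c_r$. With five states, therefore, optimal use of the measurements has no better worst-case guarantee than ignoring them.

Most of the work lies in the upper bounds, which must hold uniformly over environments with arbitrarily separated time scales. We borrow Dirichlet forms and the sector condition from the theory of nonreversible chains (see [4]), the sorting of rates by order of magnitude from metastability theory (see [5]), and a matrix inequality of Crouzeix and Palencia [2].

Section 2 defines the two replacement problems. Section 3 proves the upper bounds, and Section 4 constructs the matching examples.

## 2 Problem Formulation

The environment $Z$ is an irreducible CTMC on $\mathcal S=\{1,\dots,\ell\}$ with generator $Q=[q_{ij}]$ and stationary distribution $\pi$. The degradation rates $r_i$ are positive and distinct. For a failure threshold $\xi>0$, let

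$$X(t)=\int_0^t r_{Z(s)}\,ds,\qquad T=\inf\{t:X(t)\ge\xi\}.$$

We take the inspection interval as the unit of time and write $X_n=X(n)$, $Z_n=Z(n)$ and $\Delta X_n=X_n-X_{n-1}$. As in [3], each component starts with an independent draw $Z(0)\sim\pi$. The notation $\mathbb P_i$ indicates $Z(0)=i$.

A *policy* is a possibly randomized stopping time $\sigma\in\{1,2,\dots,\infty\}$ at which a surviving component is replaced. A *hidden policy* uses only the readings $X_1,X_2,\dots$. An *observed policy* may use the entire past of $Z$. Set

$$L(\sigma)=\mathbb E[T\wedge\sigma],\qquad P(\sigma)=\mathbb P(T\le\sigma).$$

An inspection costs $c_0\ge0$, a preventive replacement costs $c_1>0$, and a failure triggers immediate replacement at cost $c_1+c_2$, where $c_2>0$. Following the optimality equations of [3], we charge an inspection at age zero. A cycle thus contains $I=1+\#\{n\ge1:n\le\sigma,\ n<T\}$ inspections, and the average cost is

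$$\gamma(\sigma)=\frac{c_0\,\mathbb EI+c_1+c_2P(\sigma)}{L(\sigma)}.$$

Let $\gamma$ and $\gamma_o$ be its infima over hidden and observed policies, respectively. Define $\Gamma_\ell(c_r)=\sup\gamma/\gamma_o$, the supremum being over all $\ell$-state instances with $(c_1+c_2)/c_1=c_r$.

**Proposition 1.** *In every instance, $1\le\gamma/\gamma_o\le c_r$.*

*Proof.* Every hidden policy is an observed policy. Let $c'=c_1+c_0\mathbb E(\lceil T\rceil-T)$. We have $I-T\wedge\sigma\ge\lceil T\rceil-T$, with equality for $\sigma=\infty$. Hence $\gamma(\sigma)\ge c_0+c'/\mathbb ET$ for every $\sigma$, whereas $\gamma(\infty)=c_0+(c'+c_2)/\mathbb ET$. □

Inspection costs do not affect (1). Since $(1+T\wedge\sigma)/2\le I\le1+T\wedge\sigma$, the ratio $\gamma/\gamma_o$ is at most twice the ratio for the costs $(0,c_0+c_1,c_2)$, whose value of $c_r$ is no larger. Conversely, in a fixed environment both optimal costs are continuous at $c_0=0$, so examples with free inspections persist for small $c_0>0$. From now on,

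$$c_0=0,\qquad c_1=1,\qquad c_2=\kappa=c_r-1.$$

On the event that $Z$ jumps during a period, the increment has a density, because the rates are distinct. Thus, up to a null set, $\Delta X_n=r_j$ exactly when $Z$ stays in $j$ throughout that period.

We write $\phi_{ij}=\pi_iq_{ij}$ for the stationary flux from $i$ to $j\ne i$, and $Q^*$ for the time-reversed generator. Put

$$\langle f,f'\rangle=\sum_i\pi_if_if'_i,\qquad \mathcal E(f)=\tfrac12\sum_{i\ne j}\phi_{ij}(f_i-f_j)^2=-\langle f,Q^*f\rangle ,$$

and let $\|\cdot\|$ be the associated norm. For $x>0$, let $h_i(x,t)=\mathbb P_i(X(t)\ge x)$, with value zero if $t\le0$. We abbreviate $h_i(x)=h_i(x,1)$.

## 3 Replacement with at Most Four Environment States

The main result of this section is Theorem 1, which states that $\gamma/\gamma_o=O(R)$, where

$$R=1\ \ (\ell=2),\qquad R=c_r^{1/3}\ \ (\ell=3),\qquad R=c_r^{1/2}\ \ (\ell=4).$$

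We argue by contradiction. Fix $\ell\in\{2,3,4\}$, and suppose that a sequence of instances and observed policies $\sigma$ satisfies

$$\frac{\gamma}{R\,\gamma(\sigma)}\to\infty. \tag{2}$$

Asymptotic notation in this section refers to that sequence. We freely discard initial terms and pass to subsequences. Write $L=L(\sigma)$ and $p=P(\sigma)+1/\kappa$, so that $\gamma(\sigma)=\kappa p/L$ and $p\ge1/c_r$. To contradict (2), it suffices to find hidden policies $\sigma'$ with

$$\frac{p+P(\sigma')}{L(\sigma')}=O\!\left(\frac{Rp}{L}\right). \tag{3}$$

### 3.1 Structural Results

We first extract from $\sigma$ a set of states that the environment rarely leaves and in which degradation is slow on average. The following lemma, which does not depend on (2), converts information at inspection epochs into information about transition rates.

**Lemma 1.** *Let $\theta\ge0$, $B=Q^*-\theta\operatorname{diag}(r)$, $f\in\mathbb R^\ell$ and $F=\int_0^1e^{tB}f\,dt$. For a constant $C_\ell$ depending only on $\ell$,*

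$$\|F-f\|^2+\mathcal E(F)+\theta\sum_i\pi_ir_iF_i^2\le C_\ell\,\langle f,f-e^Bf\rangle .$$

*Proof.* The stationary flux of $Q^*$ is a nonnegative combination of cycles of length at most $\ell$. For complex values $x_k$ around a cycle, put $\Delta_k=x_{k+1}-x_k$. The sum

$$\sum_k\bar x_k\Delta_k=\sum_k(\bar x_k-\bar x_1)\Delta_k$$

has real part $-\frac12\sum|\Delta_k|^2$ and modulus at most $\ell\sum|\Delta_k|^2$. Hence the numerical range $W(B)$ in $L^2(\pi)$ lies in the convex cone $\{z:|z|\le-2\ell\operatorname{Re}z\}$. In particular $e^B$ is a contraction, so

$$\|f-e^Bf\|^2\le2\langle f,f-e^Bf\rangle .$$

The theorem of [2] states that $\|\psi(B)\|\le(1+\sqrt2)\max_{W(B)}|\psi|$ whenever $\psi$ is analytic near $W(B)$. Take $\psi(z)=1/z-1/(e^z-1)$, which has a removable singularity at zero and is bounded on the cone. Since $F-f=\psi(B)(e^Bf-f)$, the bound on $\|F-f\|^2$ follows. The other two terms add up to

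$$-\langle F,BF\rangle=\langle f,f-e^Bf\rangle+\langle F-f,f-e^Bf\rangle ,$$

and the Cauchy–Schwarz inequality completes the proof. □

**Lemma 2.** *Under (2), there are a state $a$, sets $A_0\subseteq A\subseteq\mathcal S$ containing $a$, and numbers $H>0$ and $0<d<\xi/3$ such that, with $\epsilon=\pi_a/H$ and $g=\xi-3d$:*

1. *$H/R\to\infty$ and $\pi_aH=\Theta(L)$;*
2. *the flux between $A$ and $A^c$ is $O(\epsilon)$, and $\pi(A\setminus A_0)=O(\epsilon)$;*
3. *$\pi_i/\epsilon\to\infty$ for $i\in A_0$, and $A$ is the component of $a$ in the undirected graph formed by the pairs with $\phi_{ij}/\epsilon\to\infty$;*
4. *$\sum_{i\in A}\pi_ir_i=O(\epsilon d)$;*
5. *$\sum_{i\in A_0}\pi_ih_i(g)=O(p/H)$.*

*Proof.* For $\theta\ge0$ define

$$f_i^\theta=\frac1{\pi_i}\sum_{n\ge1}\mathbb E\big[e^{-\theta X_n};\,T\wedge\sigma>n,\ Z_n=i\big].$$

Then $\langle f^\theta,1\rangle\le L$. With $B$ as in Lemma 1, the Markov property gives $f^\theta\le e^B(1+f^\theta)\le1+e^Bf^\theta$. Therefore

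$$\langle f^\theta,f^\theta-e^Bf^\theta\rangle\le L. \tag{4}$$

Let $L_1=\mathbb E[T\wedge1]$ and $s_i=\mathbb P_i(T>1)$. Replacement at the first inspection costs at most $\kappa p/L_1$, so (2) implies $L/(RL_1)\to\infty$. Also,

$$L\le L_1+\sum_{n\ge1}\mathbb P(T\wedge\sigma>n)\le2L_1+\sum_i\pi_if_i^0s_i .$$

Choose $a$ with $\pi_af_a^0s_a\ge L/(2\ell)$, and set $H=f_a^0$. Since $\pi_as_a\le L_1$, part 1 follows.

Pass to a subsequence on which $a$ is fixed and each $\phi_{ij}/\epsilon$ and $\pi_i/\epsilon$ either is bounded or tends to infinity. Define $A$ as in part 3, and let $A_0=\{i\in A:\pi_i/\epsilon\to\infty\}$. Then $a\in A_0$, and parts 2 and 3 hold.

By continuity, there is $\theta>0$ with $f_a^\theta=H/2$. Fix this $\theta$ for the rest of the section, and put $d=1/(12\theta)$. Apply Lemma 1 to $f^0/H$ with parameter $0$ and to $f^\theta/H$ with parameter $\theta$. Call the resulting vectors $F^0$ and $F^\theta$. By (4), both right-hand sides are $O(L/H^2)=O(\epsilon)$.

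The norm term shows that each $F$ differs from the corresponding $f/H$ by $o(1)$ on $A_0$. The term $\mathcal E(F)$ shows that each $F$ varies by $o(1)$ over $A$. Consequently $F^0\to1$ and $F^\theta\to1/2$ on $A$. The third term in Lemma 1 now gives part 4.

Finally, $\mathbb I(x\ge3d)\ge\frac34-e^{-\theta x}$ for $x\ge0$. For $i\in A_0$ it follows that

$$\sum_{n\ge1}\mathbb P(T\wedge\sigma>n,\ Z_n=i,\ X_n\ge3d)\ge\pi_i\big(\tfrac34f_i^0-f_i^\theta\big)=\big(\tfrac14+o(1)\big)\pi_iH .$$

In particular $3d<\xi$. Each epoch counted here is followed by failure within one period with conditional probability at least $h_i(g)$. The total failure probability is at most $p$, which proves part 5. □

The next lemma shows that $a$ must be left frequently, and that the state most often entered from it contributes little degradation. Let $J=\{a\}$ if $\ell=2$. Otherwise let $J=\{a,b\}$, with $b$ as in the lemma. In both cases put

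$$Y=\int_0^1r_{Z(t)}\mathbb I(Z(t)\in J)\,dt .$$

**Lemma 3.** *Assume (2) and $\ell\in\{3,4\}$. There is $b\in A\setminus\{a\}$ with $\phi_{ab}/(R\epsilon)\to\infty$. The expected time $t^*$ spent in $b$ before hitting $a$, starting from $b$, is at most $\pi_b/\phi_{ab}$. For all $i\in\mathcal S$ and $j\in J$,*

$$\mathbb E_i\int_0^1\mathbb I(Z(t)=j)\,dt=O\!\left(\frac{\pi_j}{R\epsilon}\right), \tag{5}$$

$$\mathbb E_iY=O(d/R),\qquad\mathbb E_iY^2=O(d^2/R^2),\qquad\mathbb EY^2=O(\epsilon d^2/R). \tag{6}$$

*Proof.* If no subsequence has such a $b$, then $|q_{aa}|=O(R/H)$. By Lemma 2(4), $r_a=O(d/H)$. Take $m=\lceil\zeta H/R\rceil$, with a constant $\zeta>0$ so small that $mr_a\le d$. Replace at time $m$ or at the first increment different from $r_a$, whichever comes first. This hidden policy has

$$L(\sigma')\ge m\pi_ae^{q_{aa}m}=\Theta(L/R),\qquad P(\sigma')\le\mathbb P(T\le1)+m\pi_ah_a(g)=O(p).$$

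It satisfies (3), a contradiction. So $b$ exists.

Excursions from $a$ begin at rate $|q_{aa}|$ while the chain is in $a$. Each spends mean time $\pi_b/(\pi_a|q_{aa}|)$ in $b$. This gives $q_{ab}t^*\le\pi_b/\pi_a$. It also bounds the left side of (5) for $j=b$ by $t^*+\pi_b/\pi_a$, which has the stated order. For $j=a$, use $1=\pi_a/(H\epsilon)$.

Lemma 2(4) and (5) give $\mathbb E_iY=O(d/R)$ and $\mathbb EY=O(\epsilon d)$. Under any initial law, the Markov property gives $\mathbb EY^2\le2\,\mathbb EY\max_i\mathbb E_iY$. This proves (6). □

### 3.2 A Policy Based on Degradation Increments

Let $m=\lceil\zeta H\rceil$, where $\zeta>0$ is a small constant. Define the hidden policy $\sigma'$ as the first $n\ge1$ at which one of the following holds:

- (i) $n=m$;
- (ii) $X_n>nd/m$;
- (iii) $\Delta X_n=r_j$ for some $j\notin A$;
- (iv) $\ell=4$, $A=J$ and $\Delta X_n>d/\sqrt R$.

**Lemma 4.** *Under (2), if $\zeta$ is sufficiently small, then $L=O(L(\sigma'))$.*

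*Proof.* The environment stays in $A$ throughout $[0,m]$ with probability at least $\pi_a-O(m\epsilon)$. On that event, (iii) almost surely does not occur.

The degradation accrued in $A$ in successive periods is a stationary sequence with mean $O(\epsilon d)$. By the maximal ergodic inequality, its running average ever exceeds $d/m$ with probability $O(m\epsilon)$. When (iv) applies, (6) gives $\mathbb P(Y>d/\sqrt R)=O(\epsilon)$ for each period.

None of these implied constants depends on $\zeta$, and eventually $m\epsilon\le2\zeta\pi_a$. For small $\zeta$ we obtain $\mathbb P(T\wedge\sigma'=m)\ge\pi_a/2$. Now apply Lemma 2(1). □

It remains to prove $P(\sigma')=O(Rp)$. Failure in the first period has probability at most $p$. At any epoch $n\ge1$ with $\sigma'>n$ we have $X_n\le d$, so failure in the next period requires an increment of at least $g+2d$.

Call such an epoch *recent* if $Z$ visited $A$ during $[(n-2)\vee0,\,n]$, and *remote* otherwise.

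### 3.3 Failures After Recent Epochs

Let $k_i=\theta r_i+\mathbb I(i\notin A_0)$, $K=\operatorname{diag}(k)$ and $G=(K-Q)^{-1}$. Thus $G_{ij}$ is the expected time spent in $j$ by the chain started at $i$ and killed at rate $k$.

Let $Z^*$ be the stationary reversed chain, with hitting times $\tau$ of $A$ and $\tau_0$ of $A_0$. Define

$$\mu_j=\mathbb E\Big[\exp\Big(-\int_0^{\tau}k_{Z^*(t)}\,dt\Big);\ Z^*(0)=j\Big].$$

Looking backward from a recent epoch, the integral is at most $2+\theta d<3$. Hence the probability of a failure in a period beginning at a recent epoch is at most

$$e^3m\sum_j\mu_j\,h_j(g+2d). \tag{7}$$

For $i\notin A_0$, let $t_i$ be the expected time spent in $i$, starting from $i$, before the chain is killed or hits $A_0$. It is a diagonal entry of the inverse of $K-Q$ restricted to $A_0^c$, so it is the same for $Z$ and $Z^*$. Note that $t_i\le G_{ii}\le1/k_i\le1$.

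Even an observed policy risks moving from $A_0$ to $j$ just after an inspection. The next lemma uses this fact to bound the risk associated with $j$ over a slightly shortened period.

**Lemma 5.** *Under (2), for $j\notin A_0$ and uniformly in $0<\eta\le1$,*

$$H\mu_j=O(G_{jj}),\qquad H\mu_j\,h_j(g,1-8\eta)=O\Big(p\prod_{i\notin A_0}(1+t_i/\eta)\Big).$$

*Proof.* The row vector $s=\mu(K-Q)$ vanishes off $A$. For $i\in A$,

$$s_i=\pi_ik_i+\sum_{i'\notin A}\phi_{i'i}(1-\mu_{i'}/\pi_{i'}),$$

which is nonnegative and $O(\epsilon)$ by Lemma 2. Since $\mu=sG$ and $G_{ij}\le G_{jj}$, we get $\mu_j=O(\epsilon G_{jj})$. This proves the first claim, as $H\epsilon\le1$. We also obtain $\sum_i\mu_ik_i=\sum_is_i=O(\epsilon)$.

Let $w_i=\mathbb E_i\exp(-\int_0^{\tau_0}k_{Z^*(t)}dt)$. Then $w=1$ on $A_0$, $(K-Q^*)w=0$ elsewhere, and $\pi_iw_i\le\mu_i$. Hence

$$\mathcal E(w)\le\langle w,(K-Q^*)w\rangle=\langle1,(K-Q^*)w\rangle=\sum_i\pi_iw_ik_i=O(\epsilon).$$

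By Lemma 2(3), $w\to1$ on $A$. The strong Markov property at $\tau$ then gives $\mu_j=O(\pi_jw_j)$.

Next we increase the killing. Let $N$ be the inverse of $K-Q^*$ restricted to $A_0^c$. By the Sherman–Morrison formula, adding $\lambda>0$ to $k_i$ changes $w_j$ into

$$w_j-\frac{\lambda N_{ji}w_i}{1+\lambda N_{ii}}\ \ge\ \frac{w_j}{1+\lambda N_{ii}} .$$

Here we used $N_{ji}w_i/N_{ii}\le w_j$, whose left side is the probability of reaching $A_0$ alive by way of $i$. Add $\lambda=1/\eta$ at each state outside $A_0$ in turn. The entries of $N$ only decrease in this process. With $\tilde w_j=\mathbb E_je^{-\tau_0/\eta}$, it follows that

$$\mu_j=O\Big(\pi_j\tilde w_j\prod_{i\notin A_0}(1+t_i/\eta)\Big). \tag{8}$$

Let $U$ be an independent exponential time with mean $\eta$. For $i\in A_0$, Lemma 2(2) gives $\pi_i\mathbb P_i(Z^*(U)\notin A_0)=O(\epsilon)=o(\pi_i)$. By time reversal and the memoryless property, eventually

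$$\mathbb P(Z(0)\in A_0,\ Z(U)=j)=\pi_j\mathbb P_j(Z^*(U)\in A_0)\ge\tfrac12\pi_j\tilde w_j .$$

The resolvent $M=\int_0^\infty e^{-t/\eta}e^{tQ}dt$ satisfies $M_{ii'}M_{i'j}\le M_{i'i'}M_{ij}\le\eta M_{ij}$. Since $\ell\le4$,

$$\mathbb E_i[U;\,Z(U)=j]=(M^2)_{ij}/\eta\le4M_{ij}=4\eta\,\mathbb P_i(Z(U)=j).$$

By Markov's inequality, $\mathbb P(Z(0)\in A_0,\ Z(U)=j,\ U\le8\eta)\ge\frac14\pi_j\tilde w_j$. The Markov property at $U$ and Lemma 2(5) yield

$$\tfrac14\pi_j\tilde w_j\,h_j(g,1-8\eta)\le\sum_{i\in A_0}\pi_ih_i(g)=O(p/H).$$

Combine this with (8). □

We need two estimates of the effect of shortening the period. Let $u$ be the state outside $J$ with the largest degradation rate. If $\ell=4$, let $v$ be the other state outside $J$.

**Lemma 6.** *For every $j$ and $s>0$,*

$$h_j(g+2d)\le h_j(g,1-s)+O(s/G_{jj}). \tag{9}$$

*If $s\le1\wedge(d/r_u)$, then also*

$$h_j(g+2d)\le h_j(g,1-s)+\mathbb P_j(Y>d). \tag{10}$$

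*Proof.* Start in $j$, and let $\rho$ be the infimum of the times at which the total time spent in $j$ exceeds $s$. Then $\rho\ge s$ and $Z(\rho)=j$. The time spent in $j$ before killing is exponential with mean $G_{jj}$, so

$$(1-e^{-\theta d})\,\mathbb P_j(X(\rho)>d)\le1-\mathbb E_j\exp\Big(-\int_0^\rho k_{Z(t)}dt\Big)=1-e^{-s/G_{jj}} .$$

Recall that $\theta d=1/12$. If $X(\rho)\le d$ and $X(1)\ge g+2d$, the path gains at least $g$ within time $1-s$ after $\rho$. This proves (9). For (10), note that $X(1)-X(1-s)\le d+Y$. □

**Lemma 7.** *Under (2), the expression (7) is $O(Rp)$.*

*Proof.* For $j\in A_0$ we have $\mu_j=\pi_j$, and Lemma 2(5) applies. For the other states take $\eta=\eta_0\vee\eta_1$, where

$$\eta_0=\tfrac18\big(1\wedge(d/r_u)\big),\qquad \eta_1=\begin{cases}0,&\ell=2,\\R^{-2},&\ell=3,\\R^{-1},&\ell=4.\end{cases}$$

In each case $\eta_1\le R/c_r\le Rp$.

Put $s=8\eta$. If $\eta=\eta_1$, use (9). Otherwise use (10), where $\mathbb P_j(Y>d)=O(R^{-2})$ by (6) for $\ell\ge3$, while $Y\le r_a=o(d)$ for $\ell=2$. Since $H\mu_j=O(G_{jj})$ and $G_{jj}\le1$, both cases give

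$$H\mu_jh_j(g+2d)\le H\mu_jh_j(g,1-8\eta)+O(\eta_1).$$

It now suffices to show that the product in Lemma 5 is $O(R)$. Only $u$, $b$ and $v$ can appear in it. When they do,

$$t_u\le\frac1{1+\theta r_u}\le96\eta_0,\qquad t_b\le t^*\le\frac{\pi_b}{\phi_{ab}}=O(1/R),\qquad t_v\le1 .$$

The second bound uses $\pi_b=O(\epsilon)$, which holds when $b\notin A_0$. The factor for $u$ is always $O(1)$, and it is the only possible factor for $\ell=2$. For $\ell=3$, the factor for $b$ is $O(R)$. For $\ell=4$, the factor for $b$ is $O(1)$ and that for $v$ is $O(R)$. □

### 3.4 Failures After Remote Epochs

If $A^c$ has at most one state, rule (iii) excludes remote epochs. Since $J\subseteq A$, the only remaining case is $\ell=4$, $A=J$ and $A^c=\{u,v\}$. The following lemma, which does not depend on (2), says that a two-state environment cannot be likely both to switch with little degradation and to produce a large increment.

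**Lemma 8.** *Consider any two-state environment, allowing zero switching rates. For $y,d>0$, let*

$$z(y)=\max_i\mathbb P_i(Z\text{ jumps in }[0,1],\ X_1\le y),$$

$$\omega=\max_i\mathbb P_i(X_n\le d\text{ and }\Delta X_{n+1}\ge d\text{ for some }n\ge0).$$

*Then $z(y)\sqrt\omega\le130\,y/d$.*

*Proof.* See the Appendix. □

**Lemma 9.** *Under (2), the probability of a failure in a period beginning at a remote epoch is $O(Rp)$.*

*Proof.* In the remaining case $1/R=R/c_r\le Rp$, so a bound of $O(1/R)$ suffices. A remote epoch lies in a sojourn of $Z$ in $\{u,v\}$, and failure requires an increment above $2d$. There are two possibilities.

First, the sojourn may end during the failing period, with degradation at least $d$ in the unit of time that follows. The expected number of entries into $J$ during $[0,m]$ is $O(m\epsilon)=O(1)$. For $i\in J$, (5), (6) and Lemma 2(2) give

$$\mathbb P_i(X_1\ge d)\le\mathbb P_i(Y\ge d)+\sum_{j\in J}O\Big(\frac{\pi_j}{R\epsilon}\Big)\sum_{j'\notin J}q_{jj'}=O(1/R).$$

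This possibility therefore contributes $O(1/R)$.

Second, degradation at least $d$ may accrue during the failing period before the sojourn ends. A sojourn is a killed copy of the two-state chain with rates $q_{uv}$ and $q_{vu}$. Removing the killing only increases the probabilities below, so Lemma 8 applies.

For a sojourn in progress at time zero, rules (ii) and (iii) require the first period to contain a jump and have increment at most $d/m$. By the Markov property, this sojourn contributes at most

$$z(d/m)\,\omega\le130/m=O(1/R).$$

For a later sojourn, the first two complete periods end no later than the remote epoch. By rules (iii) and (iv), each contains a jump and has increment at most $d/\sqrt R$. Each such sojourn contributes at most

$$z(d/\sqrt R)^2\,\omega=O(1/R),$$

and their expected number is $O(m\epsilon)=O(1)$. □

**Theorem 1.** *There is an absolute constant $C$ such that, for all $c_r>1$,*

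$$\Gamma_2(c_r)\le C,\qquad\Gamma_3(c_r)\le Cc_r^{1/3},\qquad\Gamma_4(c_r)\le Cc_r^{1/2}.$$

*Proof.* Otherwise, by the reduction to $c_0=0$ in Section 2, some sequence satisfies (2). Lemmas 7 and 9 give $P(\sigma')=O(Rp)$, and Lemma 4 gives $L=O(L(\sigma'))$. Thus (3) holds, a contradiction. □

## 4 Worst-Case Examples

This section shows that the bounds of Theorem 1 have the right order and that Proposition 1 is sharp for $\ell\ge5$. The symbols $m$, $\eta$, $\epsilon$, $N$ and $U$ are defined anew. All the observed policies below use only the current pair $(X_n,Z_n)$.

In the first two examples, $m\ge4$ is fixed, $\epsilon>0$ is small, and

$$r_i=i\epsilon^2\ \ (i<\ell),\qquad r_\ell=1,\qquad\xi=1-\eta,\qquad\kappa=m/\eta .$$

State $\ell-1$ is a warning that precedes the destructive state $\ell$. Entering it can produce the same reading as a harmless excursion.

**Example 1.** Let $\ell=3$ and $\eta=m^{-2}$, so that $\kappa=m^3$. The generator is

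$$Q=\begin{bmatrix}-\epsilon&\epsilon&0\\m&-m-1&1\\0&1&-1\end{bmatrix}.$$

**Example 2.** Let $\ell=4$ and $\eta=m^{-1}$, so that $\kappa=m^2$. The generator is

$$Q=\begin{bmatrix}-\epsilon-\epsilon/m&\epsilon&\epsilon/m&0\\1&-1&0&0\\1&0&-2&1\\0&0&1&-1\end{bmatrix}.$$

Both transition graphs are trees, so both chains are reversible.

**Theorem 2.** *In Examples 1 and 2, $\gamma/\gamma_o\ge10^{-4}m$ for all sufficiently small $\epsilon$. Consequently $\Gamma_3(c_r)=\Theta(c_r^{1/3})$ and $\Gamma_4(c_r)=\Theta(c_r^{1/2})$.*

*Proof.* Limits are taken as $\epsilon\to0$. In both examples $\pi_{\ell-1}=\pi_\ell\le\epsilon/m$.

*Observed policies.* Replace at the first $n\ge1$ with $Z_n\ge\ell-1$ or $X_n>\eta$. Let $N=\lfloor m/(8\epsilon)\rfloor$. The probability that $Z$ visits $\ell$ by time $N$, or occupies $\ell-1$ at one of the first $N$ inspections, is at most $(2N+1)\epsilon/m\le1/2$. Otherwise $X_N\le3\epsilon^2N\le\eta$. Hence $L(\sigma)\ge N/2$.

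From a state $i\le\ell-2$ and a level at most $\eta$, failure within one period requires reaching $\ell$ by time $3\eta$. This has probability at most

$$q_{1,\ell-1}(3\eta)^2/2\le5\epsilon/(m\kappa).$$

Including the first period, $\kappa P(\sigma)\le2\kappa\epsilon/m+5(\epsilon/m)(1+L(\sigma))$. Therefore

$$\gamma_o\le(21+o(1))\,\epsilon/m. \tag{11}$$

*Hidden policies.* Fix any hidden $\sigma$. Let $U$ and $U'$ be the expected numbers of periods that the component begins in state 1 and in other states, respectively. From any other state, the next inspection finds state 1 with probability at least some $\rho>0$ independent of small $\epsilon$. State 1 is left within a period with probability at most $2\epsilon$. Thus $U'\le1+2\epsilon U+(1-\rho)U'$, and for small $\epsilon$,

$$L(\sigma)\le U+U'\le2U+1/\rho. \tag{12}$$

For a period beginning in state 1, call the path $1\to2\to1$ a *false alarm* and the path $1\to\ell-1$ a *true alarm*. Both can produce the increment $\epsilon^2(1+s)$ for $0<s<1$. With $q=|q_{11}|\le1$, their densities in $s$ are as follows.

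| | False alarm | True alarm |
|---|---|---|
| Example 1 | $\epsilon m(1-s)e^{-q(1-s)-(m+1)s}$ | $\epsilon e^{-q(1-s)-(m+1)s}$ |
| Example 2 | $\epsilon(1-s)e^{-q(1-s)-s}$ | $\frac{\epsilon}{2m}e^{-q(1-s/2)-s}$ |

In each row the first density is at most $2m$ times the second. Its integral over $(0,1/2)$ is at least $\epsilon/15$.

The expected number of false alarms in periods begun in service is thus at least $\epsilon U/15$. All but at most one are followed by another period of service. Given the past, continuation depends only on the increment. Hence the expected number of true alarms followed by another period of service is at least $(\epsilon U/15-1)/(2m)$.

After a true alarm, the chain jumps to $\ell$ within time $\eta$ and stays there for a unit of time with probability at least $e^{-2}\eta$. This causes failure in that period. Since $\kappa\eta=m$,

$$1+\kappa P(\sigma)\ge1+\frac{\epsilon U/15-1}{2e^2}\ge\frac{\epsilon U}{222}.$$

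By (12), $L(\sigma)\le(444/\epsilon+1/\rho)(1+\kappa P(\sigma))$. So $\gamma\ge(1-o(1))\epsilon/444$, and (11) gives the first claim.

The orders of $\Gamma_3$ and $\Gamma_4$ follow from Theorem 1 and the identities $c_r=1+m^3$ and $c_r=1+m^2$. For the bounded range of $c_r$ not covered by $m\ge4$, use $\Gamma_\ell\ge1$. □

With five states, the warning can be concealed for its whole duration.

**Example 3.** Fix $\ell\ge5$ and $\kappa>0$. Let $W$ be a chain on $\{0,1,2\}$ with transition rates

$$0\to1:\ \epsilon,\qquad1\to0:\ \epsilon^{3/4},\qquad1\to2:\ \epsilon^{1/2},\qquad2\to1:\ 1 .$$

While $W<2$, the environment state is $(W,V)$, where $V\in\{0,1\}$ flips independently at rate $\lambda$. When $W$ enters 2, one of $\ell-4$ further states is chosen uniformly. When $W$ leaves 2, $V$ is redrawn uniformly. This environment is irreducible and reversible.

Put $\xi=1$ and $N=\lceil\epsilon^{-2}\rceil$. While $W<2$, the degradation rate is $(1+V)/(4N)+\vartheta W$, where $0<\vartheta<1/(4N)$. The remaining rates are distinct and at least $r^*>1$.

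**Theorem 3.** *For every $\ell\ge5$ and $c_r>1$, $\Gamma_\ell(c_r)=c_r$.*

*Proof.* We let $\epsilon\to0$ in Example 3, choosing $\lambda$, $\vartheta$ and $r^*$ for each $\epsilon$.

Let $T_0$ be the first time at which $W=2$. Initially $W=0$ with probability tending to one. A sojourn in state 1 has mean at most $\epsilon^{-1/2}$ and ends in state 0 with probability at most $\epsilon^{1/4}$. Hence $\epsilon T_0$ converges in law to a unit exponential, and its mean converges to one. In particular,

$$\sup_{t\ge0}\big|\epsilon\,\mathbb E[T_0\wedge t]-\mathbb P(T_0\le t)\big|\to0, \tag{13}$$

and both $\mathbb P(T_0\ge N)$ and $\epsilon\,\mathbb E(T_0-N)^+$ tend to zero.

We always have $T_0\wedge N\le T\le4N$. As $r^*\to\infty$, $(T-T_0)^+\to0$ in probability, uniformly in $\lambda$ and $\vartheta$. Moreover $T_0$ has no positive atom. For sufficiently large $r^*$, therefore, uniformly over all policies,

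$$\epsilon L(\sigma)=\epsilon\,\mathbb E[T_0\wedge\sigma\wedge N]+o(1),\qquad P(\sigma)=\mathbb P(T_0\le\sigma\wedge N)+o(1). \tag{14}$$

Consider the observed policy that replaces at the first inspection with $W\ne0$. The first sojourn in state 1 lasts more than one period with probability tending to one. Thus $P(\sigma)\to0$ and $\epsilon L(\sigma)\to1$, which gives $\gamma_o\le(1+o(1))\epsilon$.

For hidden policies, extend the initial flip process $V$ beyond $T_0$, independently of $W$. Let $\Xi\in\mathbb R^N$ have coordinates

$$\Xi_n=\frac1{4N}\int_{n-1}^n(1+V(t))\,dt .$$

Given $W$, the increments observed before $T_0$ are the corresponding coordinates of $\Xi+\vartheta x$, for some $x\in[0,1]^N$ determined by $W$. Apart from mass at most $Ne^{-\lambda}$, the law of $\Xi$ is absolutely continuous. Choose $\lambda$ large and then $\vartheta$ small. By continuity of translation in $L^1$, the laws of $\Xi$ and $\Xi+\vartheta x$ are then within $\epsilon$ in total variation for all such $x$.

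Given $W$, the random variables on the right of (14) depend only on the readings before $T_0$ and on the policy's randomization. Applying a hidden policy to $\Xi$ instead of the true increments therefore changes both right-hand sides by $o(1)$. It also makes the replacement time independent of $T_0$. By (13), $\epsilon L(\sigma)\le P(\sigma)+o(1)$, uniformly over hidden policies. Consequently,

$$\gamma\ge\epsilon\min_{0\le P\le1}\frac{1+\kappa P}{P+o(1)}=(c_r-o(1))\,\epsilon .$$

Proposition 1 supplies the matching upper bound. □

Theorems 1–3 and Proposition 1 together establish (1).

## References

[1] C. Andriotis, K. Papakonstantinou, and E. Chatzi. Value of structural health information in partially observable stochastic environments. *Structural Safety*, 93:102072, 2021.

[2] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM Journal on Matrix Analysis and Applications*, 38(2):649–655, 2017.

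[3] J. Flory, J. Kharoufeh, and D. Abdul-Malak. Optimal replacement of continuously degrading systems in partially observed environments. *Naval Research Logistics*, 62(5):395–415, 2015.

[4] T. Komorowski, C. Landim, and S. Olla. *Fluctuations in Markov Processes*. Springer, 2012.

[5] C. Landim and T. Xu. Metastability of finite state Markov chains: A recursive procedure to identify slow variables for model reduction. *ALEA*, 13:725–751, 2016.

[6] V. Makis and X. Jiang. Optimal replacement under partial observations. *Mathematics of Operations Research*, 28(2):382–394, 2003.

[7] M. Ulukus, J. Kharoufeh, and L. Maillart. Optimal replacement policies under environment-driven degradation. *Probability in the Engineering and Informational Sciences*, 26(3):405–424, 2012.

[8] C. White. Bounds on the optimal cost for a replacement problem with partial observations. *Naval Research Logistics Quarterly*, 26:415–422, 1979.

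[9] X. Wu and S. Ryan. Value of condition monitoring for optimal replacement in the proportional hazards model with continuous degradation. *IIE Transactions*, 42(8):553–563, 2010.

## Appendix: Proof of Lemma 8

*Proof.* Call the states $u$ and $v$, with $r_u>r_v$. The claim is trivial if $y>d/2$, and $z(y)=0$ if $r_v>y$. We may therefore assume $r_v\le d/2$. Rescale degradation so that $r_u=1$.

Let $V(t)$ be the time spent in $u$ by time $t$. Put $\lambda=q_{vu}$, $\beta=q_{uv}$ and

$$D=1\wedge\frac{1+\lambda}{\beta},$$

with $D=1$ if $\beta=0$. We show that $\omega\le160D^2/d^2$ and $z(y)\le10y/D$. These bounds imply the lemma.

The expected number of sojourns in $u$ that begin in $[0,1]$ is at most $1+\lambda$, and each has mean $1/\beta$. Hence $\mathbb E_iV(1)\le D$, and the Markov property gives $\mathbb E_iV(1)^2\le2D^2$.

The event defining $\omega$ implies that $V(n)\le d$ and $V(n+1)-V(n)\ge d/2$ for some $n$. Let $\rho_k=\inf\{t:V(t)>kd/4\}$. For $k=\lceil4V(n)/d\rceil\in\{0,\dots,4\}$, we have $n\le\rho_k<\infty$ and $V(\rho_k+1)-V(\rho_k)\ge d/4$. A union bound over these five stopping times yields

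$$\omega\le5\cdot\frac{2D^2}{(d/4)^2}=\frac{160D^2}{d^2}.$$

The bound on $z(y)$ is trivial for $y>1/2$, so let $y\le1/2$. The event defining $z(y)$ implies $V(1)\le y$. If there is no jump from $u$ to $v$, the chain starts in $v$ and first leaves it during $[1-y,1]$. This has probability at most $y\lambda e^{-\lambda/2}\le y$.

Otherwise, generate the jumps from independent Poisson processes $N_u$ and $N_v$, with rates $\beta$ and $\lambda$, run on the time spent in the respective states. Since the two kinds of jump alternate,

$$N_u(y)\ge1\vee\big(N_v(1/2)-1\big)\ge\frac{1+N_v(1/2)}3 .$$

By Markov's inequality, conditionally on $N_v$, this event has probability at most

$$3\beta y\,\mathbb E\frac1{1+N_v(1/2)}\le3\beta y\Big(1\wedge\frac2\lambda\Big)\le\frac{9\beta y}{1+\lambda}.$$

Adding the two cases gives $z(y)\le10y/D$. □
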